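# A sharp gain limit for motion camouflage with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In motion camouflage, a pursuer approaches along a line of sight of fixed direction. The planar steering law of Justh and Krishnaprasad attains this state in the limit of high gain $\mu$. We determine how far the gain can be raised when the pursuer, moving at unit speed, reacts with delay $\tau$. If $\mu\tau\le 1/2$, a pursuer that starts in straight flight with the evader in its forward half-plane comes within $2/\mu$ of every slower evader, whatever the evader's curvature. If $\mu\tau>1/2$, some slower evader, starting far enough ahead in a state of exact camouflage, can weave so that the range grows linearly forever. For each evader speed $\nu\in(0,1)$, the supremum of the safe values of $\mu\tau$ is finite. As $\nu\to1$, it exceeds $1/2$ by an amount of exact order $(1-\nu)^{1/3}$. We give numerical examples and discuss connections to car following and missile guidance.

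## I. Introduction

A pursuer that keeps the line to its target parallel to a fixed direction does not appear to the target to move against a distant background. Srinivasan and Davey [2] proposed such motion camouflage as an explanation of hoverfly flight data. Similar geometry was later found in dragonflies [3] and echolocating bats [4].

Justh and Krishnaprasad [1] showed that simple feedback produces this behavior. Under their *motion camouflage proportional guidance* (MCPG) law, the pursuer's curvature is a gain $\mu$ times the transverse relative velocity. Against a slower evader of bounded curvature, a large enough gain brings the system arbitrarily close to camouflage in finite time. The result has been extended to three dimensions [5] and to randomly steering evaders [6].

That analysis sets sensor limitations aside, so nothing in it limits the gain. Reddy, Justh and Krishnaprasad [7] added a sensorimotor delay and found constraints on gain, delay and speed under which performance is still guaranteed. Raju and Krishnaprasad [8] treated delay together with noise. These are sufficient conditions, and they leave open where the true limit lies and what happens beyond it.

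In this work we find the limit for the basic task of closing the range. We consider a unit-speed pursuer in the plane. It starts with the evader in its forward half-plane and flies straight until its first measurement takes effect. We prove that it comes within $2/\mu$ of every slower evader **if and only if $\mu\tau\le1/2$**.

Beyond this limit, a slower evader with a sufficient head start can outrun the pursuer permanently. It weaves, the pursuer weaves more widely, and the extra path length uses up the pursuer's speed advantage. For an evader of given speed $\nu\in(0,1)$ we prove

$$
\begin{aligned}
\mu\tau&\le \tfrac12+c\,(1-\nu)^{1/3} &&\Longrightarrow\ \text{the pursuer always closes},\\
\mu\tau&\ge \tfrac12+256\,\nu^{-2}(1-\nu)^{1/3} &&\Longrightarrow\ \text{a distant evader can escape},
\end{aligned}
$$

where $c>0$ is an absolute constant. Thus, with any positive delay, a high enough gain lets an evader of any positive speed escape. For $\mu\tau\le1/2$ and large initial range, we also obtain the accessibility estimate of [1] with no bound on the evader's curvature.

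To the best of our knowledge, neither a sharp condition of this kind nor such an escape has been given before. The number $1/2$ itself is familiar from linear car-following theory [10] (see Section VI). What is new is that it is the exact threshold for the nonlinear pursuit problem, at finite range and against maneuvers of any amplitude.

Our proof uses three existing ideas. The first is a weight $\rho e^{-\mu\rho}$ in the range $\rho$, which appears in the conserved quantity of mutual motion camouflage [9]. The other two are prediction over one delay [12] and integral terms of Lyapunov–Krasovskii type [13].

## II. Planar pursuit-evasion model with delay

### A. Dynamics and feedback law

As in [1], the pursuer has unit speed and the evader has constant speed $\nu\in(0,1)$:

$$
\dot{\mathbf r}_p=\mathbf x_p,\quad \dot{\mathbf x}_p=u_p\mathbf x_p^\perp,\qquad
\dot{\mathbf r}_e=\nu\mathbf x_e,\quad \dot{\mathbf x}_e=\nu u_e\mathbf x_e^\perp. \tag{1}
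$$

Here $\mathbf x_p,\mathbf x_e$ are unit vectors, $\perp$ denotes counterclockwise rotation by $\pi/2$, and $u_e$ is a continuous function of time.

Write $\mathbf r_e-\mathbf r_p=\rho\,\mathbf n$, where $\rho>0$ is the range and $\mathbf n$ is a unit vector with polar angle $\lambda$. Let $\rho_0=\rho(0)$. The relative velocity satisfies

$$
\mathbf v=\nu\mathbf x_e-\mathbf x_p=\dot\rho\,\mathbf n+w\,\mathbf n^\perp,\qquad \dot\lambda=w/\rho,\qquad 0<|\mathbf v|<2. \tag{2}
$$

The cost function of [1] is $\Gamma=\dot\rho/|\mathbf v|$. Camouflaged approach corresponds to $\Gamma=-1$. The delayed MCPG law, with $\mu>0$ and $\tau\ge0$, is

$$
u_p(t)=\mu\,w(t-\tau)\quad(t\ge\tau),\qquad u_p(t)=0\quad(0\le t<\tau). \tag{3}
$$

For $\tau=0$ this is the law of [1]. The initial state and $u_e$ determine a unique solution for as long as $\rho>0$.

If $w=0$, the two velocities have equal transverse components, so $(\mathbf x_p\cdot\mathbf n)^2=1-\nu^2+(\nu\mathbf x_e\cdot\mathbf n)^2$. Hence

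$$
w=0\ \Longrightarrow\ |\mathbf x_p\cdot\mathbf n|\ge\sqrt{1-\nu^2}\ \text{ and }\ \Gamma=-\operatorname{sign}(\mathbf x_p\cdot\mathbf n). \tag{4}
$$

### B. Closure and escape

Call a state *forward* if $\mathbf x_p\cdot\mathbf n>0$. By (4), every state with $\Gamma=-1$ is forward. One such state is the *tail chase* $\mathbf x_p=\mathbf x_e=\mathbf n$.

**Definition.** Fix $\nu,\mu,\tau$. *Closure is guaranteed* if, from every forward state and for every continuous $u_e$, we have $\rho\le2/\mu$ at some finite time.

*Escape is possible* if there are constants $\gamma_0,D>0$ such that, from the tail chase at every sufficiently large range $\rho_0$, some continuous and bounded $u_e$ gives

$$
\rho(t)\ge\rho_0-D+\gamma_0t\qquad\text{for all }t\ge0.\quad\square
$$

The two properties exclude each other. An escaping evader satisfies all the hypotheses (A1)–(A4) of the proposition in [1].

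### C. The committed heading

Multiplying lengths and times by $\mu$ changes the gain to $1$ and the delay to

$$k=\mu\tau.$$

We use these units in all lemmas and proofs.

Let $\theta$ be the polar angle of $\mathbf x_p$. At time $t$, law (3) has already fixed the heading at time $t+k$. Define

$$
\mathbf z(t)=\mathbf x_p(t+k),\quad \Theta(t)=\theta(t+k),\quad \phi=\Theta-\lambda,\quad d=\Theta-\theta .
$$

Then $\Theta$ is constant on $[-k,0]$, and for $t\ge0$,

$$
\dot\Theta=w,\qquad |d|\le2k,\qquad \dot\phi=\beta w,\quad\text{where }\beta=1-1/\rho. \tag{5}
$$

For a forward initial state we take $\phi_0=\phi(0)\in(-\pi/2,\pi/2)$, so that $\cos\phi_0=\mathbf x_p(0)\cdot\mathbf n(0)$. Put

$$
Z=\rho e^{-\rho}\cos\phi,\quad g=g(\rho)=(\rho-1)e^{-\rho},\quad \alpha=\tfrac12(1-\nu^2),\quad \mathbf q=2(\mathbf z-\mathbf x_p)-\mathbf v .
$$

By (5), $\dot Z=-g(\dot\rho\cos\phi+w\sin\phi)=-g\,\mathbf z\cdot\mathbf v$. Expanding $|\mathbf x_p+\mathbf v|^2=\nu^2$ and $|\mathbf q|^2$ gives

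$$
-\mathbf x_p\cdot\mathbf v=\alpha+\tfrac12|\mathbf v|^2,\qquad
-(\mathbf z-\mathbf x_p)\cdot\mathbf v=\tfrac14|\mathbf q|^2-\tfrac14|\mathbf v|^2-|\mathbf z-\mathbf x_p|^2 .
$$

Adding these, we obtain the exact identity

$$
\dot Z=g\Big[\alpha+\tfrac14|\mathbf v|^2+\tfrac14|\mathbf q|^2-4\sin^2\tfrac d2\Big]. \tag{6}
$$

The evader's curvature does not appear in (6). The only negative term is the one caused by the delay.

## III. Gains that guarantee closure

### A. Bounds and estimates

In this subsection the initial state is forward, and we work on an interval $[0,T]$ on which $\rho\ge2$. There,

$$
\tfrac12\le\beta\le1,\qquad -g\le g'\le0,
$$

where $g'=(2-\rho)e^{-\rho}$ is the derivative with respect to $\rho$.

We offset the negative term in (6) with earlier values of $g|\mathbf v|^2$. The weight $g$ changes over one delay, but the radial part of $|\mathbf v|^2$ is just enough to cover that change. For $h\ge1$, let $Q_h=g\,(w^2+\dot\rho^2/h^2)$ for $t\ge0$ and $Q_h=0$ for $t<0$. Define

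$$
W_h(t)=Z(t)-k\int_{t-k}^t(s-t+k)\,Q_h(s)\,ds .
$$

Then $W_h\le Z$ and $W_h(0)=Z(0)>0$.

**Lemma 1.** On $[0,T]$,

$$
\dot W_h\ge g\Big[\alpha+\big(\tfrac14-k^2\big)w^2+\Big(\tfrac14-\frac{k^2}{h^2}\Big)\dot\rho^2+\tfrac14|\mathbf q|^2-\frac{h^2-1}{12}\,d^4\Big]. \tag{7}
$$

In particular, $\dot W_1\ge\alpha g$ if $k\le1/2$.

**Proof.** Fix $t$ and let $t_0=\max(0,t-k)$. For $s\in[t_0,t]$, set

$$
\chi(s)=\tfrac h2\big(\Theta(s)-\Theta(t-k)\big),\qquad p(s)=\tfrac2h\sqrt{g(\rho(s))}\,\sin\chi(s).
$$

Then $p(t_0)=0$ and

$$
\frac{dp}{ds}=\sqrt g\,\Big(w\cos\chi+\frac{g'}{g}\,\frac{\dot\rho}{h}\sin\chi\Big).
$$

Since $|g'/g|\le1$, the Cauchy–Schwarz inequality gives $(dp/ds)^2\le Q_h$. A second application gives

$$
k\int_{t-k}^tQ_h\,ds\ \ge\ p(t)^2=g\,\frac4{h^2}\sin^2\frac{hd}2 . \tag{8}
$$

For $x\ge0$ we have $\cos x-\cos hx=\int_x^{hx}\sin y\,dy\le(h^2-1)x^2/2$. Therefore

$$
\frac4{h^2}\sin^2\frac{hd}2=2\int_0^{|d|}(|d|-x)\cos hx\,dx\ \ge\ 4\sin^2\frac d2-\frac{h^2-1}{12}\,d^4. \tag{9}
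$$

Finally, $\dot W_h=\dot Z-k^2Q_h+k\int_{t-k}^tQ_h\,ds$. Substituting (6), (8) and (9) gives (7). $\square$

For $k=\frac12+\eta$, the $w^2$ term in (7) causes a loss of order $\eta$. The next lemma adds a correction that reduces the loss to order $\eta^3$.

**Lemma 2.** There is an absolute constant $c>0$ with the following property. If $\frac12<k\le\frac12+c(1-\nu)^{1/3}$, there is a $C^1$ function $W$ on $[0,T]$ such that

$$
W(0)=Z(0),\qquad W\le\tfrac32\rho e^{-\rho},\qquad \dot W\ge\tfrac34\alpha g .
$$

**Proof.** Write $k=\frac12+\eta$ and assume $\eta\le1/100$. All constants below, including those in $O(\cdot)$, are absolute. We work up to the first time, if any, at which $|\phi|=2\pi/3$. Step 3 shows that there is no such time.

*Step 1: the positive terms.* Let $m=(\dot\rho^2+|\mathbf q|^2)^{1/2}$. Since $\mathbf q=2\mathbf z-\mathbf x_p-\nu\mathbf x_e$ and $|d|\le1.02$,

$$
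|\mathbf q|\ge\mathbf q\cdot\mathbf z\ge1-\cos d\ge0.45\,d^2 .
$$

Thus $d^2=O(m)$ and $d^4\le5|\mathbf q|^2$. Take $h^2=4/3$ in (7). We have $k^2-\frac14\le2\eta$, while $\frac14-\frac34k^2$ and $\frac14-\frac5{36}$ both exceed $\frac1{20}$. Hence

$$
\dot W_h\ge g\big[\alpha-2\eta w^2+m^2/20\big]. \tag{10}
$$

Next, $\mathbf z-\mathbf x_p=d\,\mathbf z^\perp+O(d^2)$, so $\mathbf v=2d\,\mathbf z^\perp+O(m)$. In components,

$$
\dot\rho=-2d\sin\phi+O(m),\qquad w=2d\cos\phi+O(m).
$$

The first relation gives $d\sin\phi=O(m)$. For $|\phi|\le2\pi/3$, both $|\phi|$ and $1-\cos\phi$ are $O(|\sin\phi|)$. It follows that

$$
|d|\,(|\phi|+|d|)=O(m),\qquad w=2d+O(m). \tag{11}
$$

*Step 2: the correction.* For a parameter $\delta\in(0,1]$, let $F(x)=x^2/2$ for $|x|\le\delta$ and $F(x)=\delta|x|-\delta^2/2$ otherwise. This function is convex and $C^1$, with $|F'|\le\delta$. Define

$$
P(t)=\int_{t-k}^t\Big\{F(\phi(t))-F\big(\phi(t)-\beta(t)[\Theta(t)-\Theta(s)]\big)\Big\}\,ds .
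$$

Then $P(0)=0$ and $|P|\le\delta k^2\le\delta$. By (5), the argument of the second $F$ has $t$-derivative $-\dot\beta\,[\Theta(t)-\Theta(s)]$. This is $O(m)$, because $\dot\beta=\dot\rho/\rho^2$. Hence

$$
\dot P=B+\beta F'(\phi)(kw-d)+O(\delta m),
$$

where

$$
B=F(\phi-\beta d)-F(\phi)+\beta d\,F'(\phi)\ge0 .
$$

If $|\phi|+|d|\le\delta$, then $B=\beta^2d^2/2\ge d^2/8$. Otherwise (11) gives $d^2=O(m^2/\delta^2)$. Since $w^2\le8d^2+O(m^2)$, in both cases

$$B\ge w^2/64-O(m^2/\delta^2).$$

By (11) we also have $kw-d=\eta w+O(m)$. Moreover, $\delta\eta|w|\le w^2/128+32\delta^2\eta^2$ and $|\dot g|\le gm$. So for some absolute $C_1\ge1$,

$$
\frac{d}{dt}(gP)\ge g\Big[\frac{w^2}{128}-C_1\Big(\frac{m^2}{\delta^2}+\delta m+\delta^2\eta^2\Big)\Big]. \tag{12}
$$

*Step 3: choice of constants.* Let $K=10240\,C_1$, require $\eta\le1/K$, and set

$$\delta^2=K\eta,\qquad W=W_h+256\,\eta\,gP.$$

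When (10) and (12) are combined, the $w^2$ terms cancel:

$$
\dot W\ge g\big[\alpha+m^2/40-256C_1(\eta\delta m+\eta^3)\big]\ge g\,[\alpha-C_2\eta^3].
$$

The last step completes the square in $m$ and uses $\eta^2\delta^2=K\eta^3$.

Choose $c\le1/K$ with $C_2c^3\le1/8$. Then $C_2\eta^3\le(1-\nu)/8\le\alpha/4$, so $\dot W\ge\frac34\alpha g$. In particular $W\ge W(0)=Z(0)>0$. On the other hand, $256\eta|P|\le\frac12$ gives

$$
W\le\rho e^{-\rho}\big(\cos\phi+\tfrac12\big).
$$

Hence $|\phi|$ never reaches $2\pi/3$, and all three assertions hold on $[0,T]$. $\square$

### B. Statement of result

**Proposition 1.** Consider the system (1), (3) under the following hypotheses:

- (H1) $0<\nu<1$;
- (H2) $u_e$ is continuous, but not necessarily bounded;
- (H3) the initial state is forward, and $\rho_0>2/\mu$.

(a) If $\mu\tau\le1/2$, then until $\rho$ first equals $2/\mu$,

$$
\rho(t)\le\rho_0+\frac2\mu\ln\sec\phi_0-\frac{1-\nu^2}{2}\,t .
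$$

(b) If $\mu\tau\le\frac12+c(1-\nu)^{1/3}$, with $c$ as in Lemma 2, then until $\rho$ first equals $2/\mu$,

$$
\rho(t)\le\rho_0+\frac{1+2\ln\sec\phi_0}{\mu}-\frac{1-\nu^2}{4}\,t .
$$

In both cases, closure is guaranteed.

(c) Let $\epsilon>0$. Suppose that $\mu\tau\le1/2$ and

$$\mu\rho_0\ge\max\big\{4/\sqrt{1-\nu^2},\ 9/\sqrt\epsilon\big\}.$$

Then $\Gamma(t_1)\le-1+\epsilon$ at some $t_1>0$, no later than the first time the range is halved.

**Proof.** Suppose a $C^1$ function $V$ satisfies $V(0)>0$, $V\le\rho e^{-\rho}$ and $\dot V\ge ag$ while $\rho\ge2$, where $a>0$. Define $R(t)\ge\rho(t)$ by $Re^{-R}=V$. Since $g$ is nonincreasing on $[2,\infty)$,

$$
-g(R)\dot R=\dot V\ge a\,g(\rho)\ge a\,g(R).
$$

Thus $\rho(t)\le R(0)-at$. The function $x-\ln x$ has slope at least $1/2$ on $[2,\infty)$, so

$$
R(0)\le\rho_0+2\ln\big(\rho_0e^{-\rho_0}/V(0)\big).
$$

Part (a) follows with $V=W_1$ and $a=\alpha$. For $k>1/2$, part (b) follows with $V=\frac23W$ and $a=\alpha/2$, since $2\ln\frac32<1$. For $k\le1/2$ it follows from (a).

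For (c), let $T$ be the first time at which $\rho=\rho_0/2$. It is finite by (a), because $\rho_0/2>2$. On $[0,T]$ we have $Z\ge W_1>0$, so $|\phi|<\pi/2$. With $t_0=\max(0,t-k)$,

$$
|\theta(t)-\lambda(t)|\le|\phi(t_0)|+|\lambda(t)-\lambda(t_0)|<\frac\pi2+\frac2{\rho_0}.
$$

Hence $\mathbf x_p\cdot\mathbf n>-2/\rho_0>-\sqrt{1-\nu^2}$. If $w$ vanishes somewhere in $(0,T]$, then (4) gives $\Gamma=-1$ there.

Otherwise $w$ has constant sign, and (5) gives $\int_0^T|w|\,dt\le2|\phi(T)-\phi_0|<2\pi$. Since $\int_0^T(-\dot\rho)\,dt=\rho_0/2$, there is a time $t_1\in(0,T]$ with $|w|<-(4\pi/\rho_0)\dot\rho$. At that time $\dot\rho<0$, and

$$
1+\Gamma=1-\big(1+w^2/\dot\rho^2\big)^{-1/2}\le8\pi^2/\rho_0^2\le\epsilon.\quad\square
$$

**Remark.** The radius $2/\mu$ cannot be replaced by anything smaller than $1/\mu$, even without delay. Take $k=0$, $\rho=1$ and $\cos\phi=\nu$, and let the evader keep $\mathbf x_e=\mathbf n$. Then $\dot\rho=\dot\phi=0$ forever. $\square$

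## IV. Gains that permit escape

### A. Construction of evader trajectories

We specify the evader's motion through its transverse velocity $\sigma=\nu\mathbf x_e\cdot\mathbf n^\perp$, giving it the heading $\lambda+\arcsin(\sigma/\nu)$. Then

$$
w=\sigma-\sin(\theta-\lambda),\qquad \dot\rho=\sqrt{\nu^2-\sigma^2}-\cos(\theta-\lambda),\qquad\dot\lambda=w/\rho, \tag{13}
$$

and $\nu u_e=\dot\lambda+\dot\sigma/\sqrt{\nu^2-\sigma^2}$.

This $u_e$ is continuous and bounded if $\sigma$ is $C^1$ with bounded derivative, $\sup|\sigma|<\nu$, and $\rho$ is bounded away from zero. By uniqueness, playing $u_e$ in open loop reproduces the same motion. The tail chase is the state $\theta=\lambda=\sigma=0$.

The first construction prescribes a weaving path for the *pursuer* and solves for the evader that induces it. Let $\langle\cdot\rangle$ denote the mean over $\psi\in[0,2\pi]$. For $\Omega>0$, put

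$$
\sigma_a(\psi)=\sin(a\sin\psi)+a\Omega\cos(\psi+\Omega k).
$$

**Lemma 3.** Let $A,\Omega>0$. Suppose that $|\sigma_a(\psi)|<\nu$ for all $a\in[0,A]$ and all $\psi$, and that

$$
\gamma=\Big\langle\sqrt{\nu^2-\sigma_A^2}-\cos(A\sin\psi)\Big\rangle>0 .
$$

Then escape is possible.

**Proof.** Fix a smooth function $H:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $L\ge1$, prescribe

$$
a(t)=AH(t/L),\quad \Theta(t)=a(t)\sin\Omega t,\quad \theta(t)=\Theta(t-k),\quad w=\dot\Theta .
$$

These functions satisfy (3). With $\psi=\Omega(t-k)$, we have $\sin\theta+w=\sigma_{a(t)}(\psi)+O(1/L)$ uniformly in $t$, and the error vanishes for $t\ge L+k$. Fix $L$ so large that $\sup|\sin\theta+w|<\nu$.

Now put $\sigma=w+\sin(\theta-\lambda)$ and solve the last two equations of (13) from $(\rho,\lambda)=(\rho_0,0)$. The initial state is the tail chase.

Choose $\ell>0$ so small that, whenever $|\lambda|\le\ell$, two conditions hold uniformly in $t$: $|\sigma|$ is at most a constant less than $\nu$, and the expression for $\dot\rho$ is within $\gamma/2$ of its value at $\lambda=0$. That value is eventually periodic with mean $\gamma$. So, as long as $|\lambda|\le\ell$,

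$$
\rho(t)\ge\rho_0-D+\gamma t/2, \tag{14}
$$

with $D$ independent of $\rho_0$. For $\rho_0>D$, integrating $\dot\lambda=\dot\Theta/\rho$ by parts on the same interval gives

$$
|\lambda(t)|=\Big|\frac{\Theta(t)}{\rho(t)}+\int_0^t\frac{\Theta\dot\rho}{\rho^2}\,ds\Big|\le\frac{A(1+4/\gamma)}{\rho_0-D}.
$$

For large $\rho_0$ this is less than $\ell$. The solution therefore exists for all time and satisfies (14). Finally, $\dot\sigma$ is continuous and bounded. $\square$

**Lemma 4.** Escape is possible if $k>\frac12$ and $1-\nu<(k-\frac12)^3/(512k^5)$.

**Proof.** Set

$$
\xi=1-\frac1{2k}\in(0,1),\qquad A=\frac{\sqrt\xi}4,\qquad \Omega=\frac{\sqrt\xi}k=2\sqrt\xi\,(1-\xi)<1 .
$$

The hypothesis reads $1-\nu<\xi^3/(512k^2)$, so $\nu>0.99$. For $a\le A$ we have $|\sigma_a|\le2A<\frac12<\nu$.

Write $\sigma_A=\sin\vartheta+\omega$, where $\vartheta=A\sin\psi$ and $\omega=A\Omega\cos(\psi+\Omega k)$. On $|x|\le2A$, the second derivative of $\sqrt{1-x^2}$ has modulus at most $(1-\xi/4)^{-3/2}$. By convexity in $\xi$, this is at most $1+\frac7{12}\xi$. Taylor's theorem at $x=\sin\vartheta$ gives

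$$
\sqrt{1-\sigma_A^2}-\cos\vartheta\ \ge\ -\omega\tan\vartheta-\tfrac12\big(1+\tfrac7{12}\xi\big)\omega^2 . \tag{15}
$$

We have $\langle\omega^2\rangle=A^2\Omega^2/2$, $\langle\cos\psi\tan\vartheta\rangle=0$ and $\langle\sin\psi\tan\vartheta\rangle\ge A/2$. Since $\Omega k=\sqrt\xi$,

$$
-\langle\omega\tan\vartheta\rangle\ge\tfrac12A^2\Omega\sin\Omega k\ge\frac{A^2\Omega^2}4\cdot\frac{1-\xi/6}{1-\xi}\ge\frac{A^2\Omega^2}4\big(1+\tfrac56\xi\big).
$$

So the left side of (15) has mean at least $A^2\Omega^2\xi/16=\xi^3/(256k^2)$.

The roots $\sqrt{1-\sigma_A^2}$ and $\sqrt{\nu^2-\sigma_A^2}$ have sum greater than $1$, so they differ by at most $1-\nu^2\le2(1-\nu)$. Hence $\gamma>0$, and Lemma 3 applies. $\square$

The second construction works at every evader speed. During each delay interval, the evader chooses a heading that spoils the pursuer's progress in the next one.

**Lemma 5.** Escape is possible if $k>2\pi/\nu^2$.

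**Proof.** Let $b=\nu/\sqrt2$, so that $G=kb-\pi/b>0$. We first show that for every continuous $f:[0,k]\to\mathbb R$ there is $x\in[-b,b]$ with

$$
\int_0^k\cos\big(f(s)+xs\big)\,ds\le\pi/b . \tag{16}
$$

Let $x$ be the sum of two independent uniform variables on $[-b/2,b/2]$. The expected value of the integral is

$$
\int_0^k\cos f(s)\Big(\frac{\sin(bs/2)}{bs/2}\Big)^2ds\le\int_0^\infty\Big(\frac{\sin(bs/2)}{bs/2}\Big)^2ds=\frac\pi b,
$$

so some value of $x$ satisfies (16).

Let $I_j=[jk,(j+1)k]$ and $\lambda_j=\lambda(jk)$. The motion up to time $jk$ determines $\theta$ on all of $I_j$. It therefore determines

$$
f_j(s)=\theta((j+1)k)-\lambda_j-\int_{jk}^{jk+s}\sin(\theta(t)-\lambda_j)\,dt,\qquad 0\le s\le k .
$$

Choose $x_j$ satisfying (16) for $f_j$, and put $x_{-1}=0$. During the first $\zeta$ time units of $I_j$, the evader moves $\sigma$ monotonically from $x_{j-1}$ to $x_j$, using a fixed smooth profile that is flat at both ends. It then holds $\sigma=x_j$.

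Suppose $\rho\ge\rho_0/2$ on $I_j\cup I_{j+1}$. Then $|\lambda-\lambda_j|\le8k/\rho_0$ there. For $t=(j+1)k+s\in I_{j+1}$, equations (3) and (13) give

$$
|\theta(t)-\lambda(t)-f_j(s)-x_js|\le2\zeta+8k(k+1)/\rho_0 .
$$

Take $\zeta$ small and $\rho_0\ge12k$ large, so that the right side is at most $G/(2k)$. Since $\sqrt{\nu^2-\sigma^2}\ge b$ at all times, (13) and (16) show that $\rho$ increases by at least $G/2$ over $I_{j+1}$.

The supposition holds whenever $\rho(jk)\ge\rho_0-2k$, because $|\dot\rho|\le2$ then gives $\rho\ge\rho_0-6k\ge\rho_0/2$ on $I_j\cup I_{j+1}$. This covers $j=0$ and $j=1$. By induction,

$$\rho(jk)\ge\rho_0-2k+(j-1)G/2\qquad(j\ge1).$$

Together with $|\dot\rho|\le2$, this gives the required linear growth. $\square$

### B. Statement of result

**Proposition 2.** Consider the system (1), (3) with $0<\nu<1$. Escape is possible whenever

$$
\mu\tau\ge\tfrac12+256\,\nu^{-2}(1-\nu)^{1/3}.
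$$

**Proof.** If $k\le8$, then $512k^5\le256^3$, and Lemma 4 applies. If $k>8$ and $\nu\ge0.9$, then $2\pi/\nu^2<8$, and Lemma 5 applies. If $\nu<0.9$, then $256(1-\nu)^{1/3}>2\pi$, and Lemma 5 applies again. $\square$

**Theorem.** For the system (1), (3), closure is guaranteed for every $\nu\in(0,1)$ if and only if $\mu\tau\le1/2$. For fixed $\nu\in(0,1)$, let $k^*(\nu)$ be the supremum of the values of $\mu\tau$ for which closure is guaranteed. Then, with an absolute constant $c>0$,

$$
c\,(1-\nu)^{1/3}\ \le\ k^*(\nu)-\tfrac12\ \le\ 256\,\nu^{-2}(1-\nu)^{1/3}.
$$

**Proof.** Proposition 1 gives sufficiency and the lower bound. Proposition 2 gives the upper bound and, on letting $\nu\to1$, necessity. $\square$

**Remark.** The proof of Lemma 4 also works for any smaller $A>0$, provided $1-\nu<A^2\Omega^2\xi/32$. For large $\rho_0$ the resulting curvature $u_e$ is $O(A)$. So no fixed positive bound on the evader's curvature raises the threshold $1/2$. $\square$

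**Remark.** In the escape of Lemma 4, $w$ eventually vanishes twice in each period, and $\mathbf x_p\cdot\mathbf n>0$ when $\rho_0$ is large. By (4), $\Gamma=-1$ at those instants. Motion camouflage is therefore accessible in the sense of [1] even as the range tends to infinity. With delay, accessibility alone does not certify a successful pursuit. $\square$

## V. Numerical examples

The constant $256$ is crude, and Lemma 3 gives much better results in particular cases. For any real $p$, an upper bound on all the $|\sigma_a|$ is given by any number

$$
S\ge\max_{|x|\le A}|\sin x-px|+A\sqrt{p^2+\Omega^2-2p\Omega\sin\Omega k}.
$$

In terms of Bessel functions,

$$
\langle\sigma_A^2\rangle=\tfrac12\big(1-J_0(2A)\big)+\tfrac12A^2\Omega^2-2A\Omega J_1(A)\sin\Omega k .
$$

If $S<\nu$, then

$$
\gamma\ge\nu-\frac{\langle\sigma_A^2\rangle}{\nu+\sqrt{\nu^2-S^2}}-J_0(A).
$$

These formulas certify the following two escapes.

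| $\nu$ | $\mu\tau$ | $A$ | $\Omega$ | $p$ | $S$ | $\langle\sigma_A^2\rangle$ | $J_0(A)$ | $\gamma$ |
|---|---|---|---|---|---|---|---|---|
| 0.9 | 1 | 1 | 1.2 | 0.88 | 0.54 | $<0.124$ | $<0.766$ | $>0.05$ |
| 0.6 | 1.5 | 1.5 | 0.9 | 0.745 | 0.50 | $<0.072$ | $<0.512$ | $>0.01$ |

The first row has the speed ratio used in the simulations of [1]. In the second, an evader with 60% of the pursuer's speed outruns it.

## VI. Connections to car following and missile guidance

Linearizing (3) and (13) about the tail chase at infinite range gives

$$\dot\theta(t)=\sigma(t-k)-\theta(t-k).$$

This is the car-following equation of Chandler, Herman and Montroll [10]. It is asymptotically stable for $k<\pi/2$ (see [11]), a range that includes both examples above. At frequency $\Omega$, the amplitude ratio of $\theta$ to $\sigma$ is $(1+\Omega^2-2\Omega\sin\Omega k)^{-1/2}$. This exceeds one for some $\Omega$ exactly when $k>1/2$.

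In traffic, such amplification makes a disturbance grow along a line of cars. In pursuit it acts on the heading, and so lengthens the pursuer's path. The linear calculation does not cover large maneuvers or a rotating line of sight. Lemma 1 shows that neither lowers the threshold.

As noted in [1], MCPG is proportional navigation with a range-dependent navigation constant $N=\mu\rho$. The radius $2/\mu$ in Proposition 1 is the range at which $N$ falls to $2$. Weaving is a standard way to induce a terminal miss against proportional navigation [14]. Under MCPG the loop gain does not decay with range, and weaving can prevent the terminal phase from ever starting.

## VII. Directions for further work

We have found the order of $k^*(\nu)-\frac12$ as $\nu\to1$, but not its leading constant. We have also not shown that the safe values of $\mu\tau$ form an interval for each fixed $\nu$. For slow evaders, Lemma 5 gives only $k^*(\nu)\le2\pi/\nu^2$, and it is natural to ask whether $k^*$ stays bounded as $\nu\to0$.

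Our results concern planar motion with a pure delay. It would be useful to know whether the same threshold governs the three-dimensional law of [5], [7], and whether, for a distributed lag, $\tau$ can be replaced by the mean delay.

## References

[1] E. W. Justh and P. S. Krishnaprasad, "Steering laws for motion camouflage," *Proc. R. Soc. A* 462, 3629–3643, 2006; arXiv:math/0508023.

[2] M. V. Srinivasan and M. Davey, "Strategies for active camouflage of motion," *Proc. R. Soc. Lond. B* 259, 19–25, 1995.

[3] A. Mizutani, J. S. Chahl and M. V. Srinivasan, "Motion camouflage in dragonflies," *Nature* 423, 604, 2003.

[4] K. Ghose, T. K. Horiuchi, P. S. Krishnaprasad and C. F. Moss, "Echolocating bats use a nearly time-optimal strategy to intercept prey," *PLoS Biology* 4, e108, 2006.

[5] P. V. Reddy, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage in three dimensions," *Proc. IEEE Conf. Decision and Control*, 2006; arXiv:math/0603176.

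[6] K. S. Galloway, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage in a stochastic setting," *Proc. IEEE Conf. Decision and Control*, 2007.

[7] P. V. Reddy, E. W. Justh and P. S. Krishnaprasad, "Motion camouflage with sensorimotor delay," *Proc. IEEE Conf. Decision and Control*, 2007.

[8] V. Raju and P. S. Krishnaprasad, "Motion camouflage in the presence of sensory noise and delay," *Proc. IEEE Conf. Decision and Control*, 2016.

[9] M. Mischiati and P. S. Krishnaprasad, "The dynamics of mutual motion camouflage," *Systems & Control Letters* 61, 894–903, 2012.

[10] R. E. Chandler, R. Herman and E. W. Montroll, "Traffic dynamics: studies in car following," *Operations Research* 6, 165–184, 1958.

[11] R. Herman, E. W. Montroll, R. B. Potts and R. W. Rothery, "Traffic dynamics: analysis of stability in car following," *Operations Research* 7, 86–106, 1959.

[12] Z. Artstein, "Linear systems with delayed controls: a reduction," *IEEE Trans. Automatic Control* 27, 869–879, 1982.

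[13] K. Gu, V. L. Kharitonov and J. Chen, *Stability of Time-Delay Systems*, Birkhäuser, 2003.

[14] P. Zarchan, "Proportional navigation and weaving targets," *J. Guidance, Control, and Dynamics* 18, 969–974, 1995.
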